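# Why Smaller Groups Get Larger Weights: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Słoczyński (2022) shows that the OLS coefficient on a binary treatment is a convex combination of two group-specific effects, with weights that run against the sizes of the groups. Both of his proofs pass through an auxiliary regression and a lemma about its coefficients. I give a short proof, under the same assumptions, that needs neither. The outcome is written in three ways, and each expression is multiplied by the treatment residual. This shows that the distance from the OLS estimand to each group's effect is proportional to that group's share times its variance of the linear propensity score. The weights can be read off from these two distances.

## I. Introduction

A common way to measure the effect of a binary treatment $d$ on an outcome $y$ is to fit

$$y=\alpha+\tau d+X\beta+u \tag{1}$$

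by ordinary least squares (OLS), with $X$ a row vector of controls. When effects vary across units, it is not obvious what $\tau$ measures. Theorem 1 of Słoczyński (2022) gives an answer that requires no model for the outcome or the treatment. The estimand is a weighted average of an effect for the treated and an effect for the untreated. Other things equal, a group loses weight as it grows.

I know of two proofs of this theorem in its full generality, both in the appendix of that paper. Each replaces (1) with a regression of $y$ on $d$ and a scalar propensity score. The first then applies a decomposition result of Elder, Goddeeris, and Haider (2010). The second applies a formula for pooled slopes from Deaton (1997) and Solon, Haider, and Wooldridge (2015). In each case, further algebra converts the conclusion of the lemma into a statement about the two effects.

In this paper I prove the theorem directly from the definition of a linear projection. Let $p$ be the projection of $d$ on a constant and $X$. The residual $d-p$ equals $1-p$ for the treated and $-p$ for the untreated, so it is affine in $p$ within each group. It is therefore orthogonal to the errors from the two within-group regressions of $y$ on $p$, as well as to the controls and the error in (1). Multiplying by this one variable compares $\tau$ with each group's effect, and the only moment left to evaluate is a within-group variance.

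Section II gives an example, states the theorem, and compares the argument with earlier work. Section III concludes. Appendix A contains the entire proof, and appendix B records two by-products.

## II. The OLS Weights as Relative Distances

### A. Leading Example

Consider five equally likely units with a single control:

| $x$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $d$ | 0 | 0 | 1 | 0 | 1 |
| $y$ | 0 | 0 | 2 | 0 | 4 |

The projection of $d$ on a constant and $x$ is $p=x/5$. The regression line of $y$ on $p$ is $5p$ among the treated and zero among the untreated. The gap between these lines averages $3$ over the treated and $4/3$ over the untreated. The fit of model (1) is $-0.4+2.5d+0.3x$, so $\tau=5/2$.

Thus $\tau$ lies at distance $1/2$ from the effect for the treated and at distance $7/6$ from the effect for the untreated, a ratio of $3:7$. Now multiply each group's share by its variance of $p$. This gives $\frac25\cdot\frac1{25}=\frac6{375}$ for the treated and $\frac35\cdot\frac{14}{225}=\frac{14}{375}$ for the untreated, again a ratio of $3:7$. In a weighted average of two numbers, the nearer one has the larger weight. Here $\tau=0.7\cdot3+0.3\cdot\frac43$. The proof shows that this proportionality holds in general.

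### B. Main Result

The setting and assumptions are those of Słoczyński (2022). Let $d\in\{0,1\}$ and $\rho=\mathrm P(d=1)$. With $\mathrm L(\cdot\mid\cdot)$ denoting linear projection, define

$$\mathrm L(y\mid 1,d,X)=\alpha+\tau d+X\beta, \tag{2}$$

$$p=\mathrm L(d\mid 1,X), \tag{3}$$

and, within group $j=0,1$,

$$\mathrm L(y\mid 1,p,\ d=j)=\alpha_j+\gamma_j p. \tag{4}$$

None of these projections has to be a conditional mean, and $p$ may fall outside $[0,1]$. Write $m_j=\mathrm E(p\mid d=j)$ and $v_j=\mathrm{Var}(p\mid d=j)$.

**Assumption 1.** *The variables $y$ and $X$ have finite second moments, and $(d,X)$ has an invertible covariance matrix.*

**Assumption 2.** *$v_0>0$ and $v_1>0$.*

Under these assumptions $0<\rho<1$, and the coefficients in (2)–(4) exist and are unique. The average partial linear effect for group $j$ is the mean gap between the two lines in (4) over that group:

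$$\tau_j=(\alpha_1-\alpha_0)+(\gamma_1-\gamma_0)\,m_j. \tag{5}$$

The original paper denotes this parameter by $\tau_{APLE,j}$.

**Theorem 1 (Słoczyński, 2022).** *If Assumptions 1 and 2 hold, then*

$$\tau=w_1\tau_1+w_0\tau_0,$$

*where*

$$w_1=\frac{(1-\rho)v_0}{\rho v_1+(1-\rho)v_0},\qquad w_0=\frac{\rho v_1}{\rho v_1+(1-\rho)v_0}.$$

*Proof.* Given in appendix A.

The proof computes the two distances from the example. With $\kappa=\gamma_1-\gamma_0$ and $s=\mathrm E[(d-p)^2]$, they are

$$\tau_1-\tau=\frac{\kappa}{s}\cdot\rho v_1,\qquad \tau-\tau_0=\frac{\kappa}{s}\cdot(1-\rho)v_0. \tag{6}$$

These identities also explain why the weights are reversed. Suppose that we want $\tau_1$. Model (1) then omits the interaction $\kappa d(p-m_1)$, which is zero for every untreated unit, and the resulting bias is proportional to the treated share. If we want $\tau_0$ instead, the omitted interaction is zero for every treated unit, and the bias is proportional to the untreated share. When $v_0$ and $v_1$ are similar, OLS is therefore closer to the effect for the smaller group.

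### C. Causal Interpretation

The causal version of the theorem follows as in the original paper. Let $y(1)$ and $y(0)$ be integrable potential outcomes with $y=y(d)$. Let $\tau_{ATT}$ and $\tau_{ATU}$ be the means of $y(1)-y(0)$ given $d=1$ and $d=0$, respectively.

**Assumption 3.** *For $j=0,1$, $\mathrm E[y(j)\mid X,d]=\mathrm E[y(j)\mid X]$.*

**Assumption 4.** *For $j=0,1$, $\mathrm E[y(j)\mid X]=\alpha_j+\gamma_jp$.*

**Corollary 1 (Słoczyński, 2022).** *If Assumptions 1–4 hold, then $\tau=w_1\tau_{ATT}+w_0\tau_{ATU}$.*

*Proof.* The last two assumptions give $\mathrm E[y(1)-y(0)\mid X,d]=\alpha_1-\alpha_0+\kappa p$. Averaging within each group yields $\tau_{ATT}=\tau_1$ and $\tau_{ATU}=\tau_0$, and Theorem 1 applies. ∎

### D. Related Work

Both proofs in Słoczyński (2022) introduce a projection that does not appear in the theorem,

$$\mathrm L(y\mid 1,d,p)=\alpha_a+\tau_ad+\gamma_ap. \tag{7}$$

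The first, in his online appendix A, applies to (7) a result of Elder, Goddeeris, and Haider (2010) that is already a weighted average formula for the case of one control. The second, in his online appendix B2, is easier to make self-contained. It can also be written more briefly than it is there, so I take its condensed form as the benchmark. With $D=\mathrm E(y\mid d=1)-\mathrm E(y\mid d=0)$, it combines four facts:

1. The reduction to (7): $\tau=\tau_a$.
2. The pooled slope formula of Deaton (1997) and Solon, Haider, and Wooldridge (2015): $\gamma_a=w_0\gamma_1+w_1\gamma_0$.
3. The adjusted difference in means: $\tau_a=D-\gamma_a(m_1-m_0)$.
4. The two Oaxaca–Blinder decompositions: $\tau_j=D-\gamma_{1-j}(m_1-m_0)$ for $j=0,1$.

Each fact is elementary, but each needs its own derivation. The first partials the controls out of both (2) and (7) and checks that the treatment residuals agree. The second partials $d$ out of (7), splits a covariance and a variance by group, and substitutes the formulas for $\gamma_0$ and $\gamma_1$. The last two evaluate the three regressions in (4) and (7) at the group means.

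Of all this, appendix A keeps only the step of partialling $X$ out of (2), which it proves on the spot. The same multiplication, applied to (4), then finishes the argument. Projection (7), its slope, the group means of $y$, and the formulas for $\gamma_0$ and $\gamma_1$ are never used.

The tools are familiar. Working with the treatment residual goes back to Frisch and Waugh (1933), and it underlies the weighting results of Angrist (1998) and Aronow and Samii (2016). Centering an interaction at a group mean is standard in regression adjustment (Wooldridge, 2010). Słoczyński (2022, online appendix B2) himself remarks that $\tau_j$ is the coefficient on $d$ in such a regression, although his proofs do not proceed from this remark. Each identity in (6) can be read as an omitted variable bias formula for that interaction. My contribution is to combine these tools into a direct proof of the full theorem.

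The closest antecedent of (6) is Theorem 1(ii) of Tian, Yang, and Ding (2026), from which they obtain an extension of the bounds in Humphreys (2025). Let $\pi(X)$ be the true propensity score and $t(X)$ the conditional average treatment effect. Let $\tau_{ATO}$ be the average of $t(X)$ with weights proportional to $\pi(X)[1-\pi(X)]$. Under ignorability and overlap, they show that

$$\tau_{ATT}-\tau_{ATO}=\frac{\mathrm{Cov}[t(X),\pi(X)\mid d=1]}{\mathrm E[1-\pi(X)\mid d=1]},\qquad \tau_{ATO}-\tau_{ATU}=\frac{\mathrm{Cov}[t(X),\pi(X)\mid d=0]}{\mathrm E[\pi(X)\mid d=0]}.$$

If, in addition, $\pi(X)=p$ and Assumption 4 holds, then $\tau=\tau_{ATO}$ and these identities reduce to (6). That special case of (6) is thus contained in their work. Theorem 1 imposes none of these conditions. In the example of section II.A, for instance, treatment is a function of $x$ and $\tau_{ATO}$ is not defined. The proof below covers such cases because it uses only the orthogonality of projection errors.

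## III. Conclusion

The weighted average interpretation of OLS follows from the orthogonality conditions of the projections in its statement. Multiplying by the treatment residual shows how far the OLS estimand lies from each group's effect. Each distance is a common multiple of the group's share times its variance of the linear propensity score, and so the group for which this product is smaller receives the larger weight.

## Appendix

### A. Proof of Theorem 1

Let $u$ be the error in projection (2), and let $e=y-\alpha_d-\gamma_dp$ be the error in (4) for the unit's own group. Put $\kappa=\gamma_1-\gamma_0$. By (5), the gap $(\alpha_1+\gamma_1p)-(\alpha_0+\gamma_0p)$ equals $\tau_j+\kappa(p-m_j)$ for either $j$. Hence

$$
\begin{aligned}
y&=[\alpha+X\beta]+\tau d+u\\
&=[\alpha_0+\gamma_0p]+\tau_1d+\kappa\,d\,(p-m_1)+e\\
&=[\alpha_1+\gamma_1p-\tau_0]+\tau_0d-\kappa\,(1-d)(p-m_0)+e.
\end{aligned}
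\tag{A1}
$$

Multiply each line by $r=d-p$ and take expectations, which are finite by Assumption 1. Three kinds of terms vanish:

- The bracketed terms vanish because they are affine in $X$ and $r$ is the error in (3).
- The term $u$ vanishes because $r$ is a linear combination of $1$, $d$, and $X$.
- The term $e$ vanishes because, within group $j$, $r=j-p$ and $e$ is orthogonal to $1$ and $p$.

Also, $\mathrm E(rd)=\mathrm E(r^2)=s$, and $s>0$ because Assumption 1 prevents $d$ from being affine in $X$. Equating the first line with each of the others leaves

$$s\tau=s\tau_1+\kappa\rho\,\mathrm E[(1-p)(p-m_1)\mid d=1]=s\tau_1-\kappa\rho v_1, \tag{A2}$$

$$s\tau=s\tau_0+\kappa(1-\rho)\,\mathrm E[p\,(p-m_0)\mid d=0]=s\tau_0+\kappa(1-\rho)v_0. \tag{A3}$$

Average (A2) and (A3) with weights $w_1$ and $w_0$. The terms in $\kappa$ cancel because $w_1\rho v_1=w_0(1-\rho)v_0$. Dividing by $s$ gives $\tau=w_1\tau_1+w_0\tau_0$. ∎

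### B. Extensions

#### B1. Groups with a Constant Propensity Score

If $v_j=0$, the least squares problem in (4) has many solutions. Let $(\alpha_j,\gamma_j)$ be any one of them, and define $\tau_0$ and $\tau_1$ by (5).

**Proposition B1.** *Under Assumption 1 alone, (6) holds for every such choice. In particular, $v_j=0$ implies $\tau=\tau_j$, and the conclusion of Theorem 1 holds whenever $v_0+v_1>0$.*

*Proof.* Every least squares solution has an error orthogonal to $1$ and $p$ within its group. This is the only property of (4) used to derive (A2) and (A3). The averaging step requires only that $\rho v_1+(1-\rho)v_0>0$. ∎

#### B2. Comparison with Angrist (1998) and Aronow and Samii (2016)

Let $\Delta(p)=\alpha_1-\alpha_0+\kappa p$. The second line of (A1) reads $y=\alpha_0+\gamma_0p+d\,\Delta(p)+e$. Since $rd=d(1-p)$, multiplying by $r$ as before gives

$$\tau=\frac{\mathrm E[d(1-p)\Delta(p)]}{\mathrm E[d(1-p)]}.$$

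If $\mathrm E(d\mid X)=p$, iterated expectations turn this into

$$\tau=\frac{\mathrm E[p(1-p)\Delta(p)]}{\mathrm E[p(1-p)]}.$$

Under Assumptions 3 and 4, $\Delta(p)$ is the conditional average treatment effect, so this is the variance-weighted formula of Angrist (1998) and Aronow and Samii (2016). Słoczyński (2022, online appendix B4) verifies its agreement with Corollary 1 by expanding the weights in the first three moments of $p$. Here both formulas come from (A1), and no expansion is needed.
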